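# An Approximation Scheme for Minimum Fill-In in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a polynomial-time approximation scheme for minimum fill-in in planar graphs. For every fixed ε > 0, the algorithm makes a planar graph chordal by adding at most 1+ε times the minimum number of edges. It assumes nothing about degrees or face sizes. The best published ratio known to us is O(log opt), and in general graphs no approximation scheme exists unless P = NP.

The same method gives approximation schemes for the number of nonzeros and for the operation count in the Cholesky factorization of a matrix with a planar pattern. The exponent of the running time grows rapidly with 1/ε.

The proof has two main parts. A structural theorem shows that the large separators of an optimal ordering can be straightened simultaneously, each into a bounded number of shortest paths, provided that they may cross. An algorithm then optimizes over such crossing systems and uncrosses the best one at no cost.

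**Keywords:** approximation scheme, chordal completion, nested dissection, planar graph, vertex separator

## 1. INTRODUCTION

A principal use of planar vertex separators is to order the variables of a sparse linear system. To *eliminate* a vertex of a graph G is to make its neighbors a clique and delete it. For an ordering π, let d_π(v) be the degree of v when it is eliminated. Ignoring cancellation, the Cholesky factor has Σ d_π(v) off-diagonal nonzeros, and computing it takes Σ d_π(v)(d_π(v)+3)/2 multiplications and divisions. The *fill-in* of π is the number of added edges, Σ d_π(v) − |E(G)|.

Nested dissection [9, 13] achieves fill-in O(n log n) and O(n^{3/2}) operations on planar graphs. These bounds can be far from optimal for a given graph. Amir, Krauthgamer and Rao [3] addressed this issue for a single cut, approximating minimum quotient vertex-cuts in planar graphs within a constant factor. We address it for the entire ordering.

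### 1.1 Related work

Minimum fill-in is NP-hard [20]. Agrawal, Klein and Ravi [2] approximate Σ d_π(v) within O(√Δ log⁴ n) in graphs of maximum degree Δ. For the fill-in itself, Natanzon, Shamir and Sharan [14] achieve ratio 8·opt. Fomin, Philip and Villanger [8] achieve O(log opt) in planar graphs. Cao and Sandeep [7] exclude approximation schemes for both objectives in general graphs, unless P = NP.

### 1.2 Our results

**Theorem 1.1.** *Fix ε > 0 and an integer p ≥ 1. There is a deterministic polynomial-time algorithm that takes a planar graph G and a nonzero polynomial φ of degree at most p, with nonnegative integer coefficients and φ(0) = 0, and returns an ordering π with*

Σ_v φ(d_π(v)) ≤ (1+ε) · min_σ Σ_v φ(d_σ(v)).

*For φ(d) = d, the fill-in of π is also at most 1+ε times the minimum fill-in.*

Taking φ(d) = d(d+3) gives the operation count.

### 1.3 Techniques

Minimal separators of a planar graph are cycles in its face-vertex graph. We replace them by cycles made of a few shortest paths, which can be enumerated. An ordering pays only once for a vertex shared by several separators, so the replacement must preserve their overlaps as well as their lengths.

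The new cycles may cross. As with the pebble walks of [3], we optimize over a family that contains illegal objects and extract a legal one afterwards. The extraction is related to monotonicity theorems for graph searching [18, 1]. It contracts disjoint paths, as in the theory of lean tree decompositions [5, 12].

This handles separators whose sizes are within a constant factor of each other. We proceed from large sizes to small ones, and apply shifting [4] to the sizes. We also use the tangles of Robertson and Seymour [15] and a shortest-cycle argument of Thomassen [19].

**Organization.** Section 2 collects the tools. Section 3 proves the structural theorem. Section 4 optimizes over the resulting structures. Section 5 derives Theorem 1.1.

## 2. PRELIMINARIES

We assume ε ≤ 1 and that the input is connected and has an edge. For a vertex set L, let N(L) be its set of neighbors outside L, and let N[L] = L ∪ N(L). Treewidth is denoted tw. The polynomial φ is superadditive, and λφ(x) ≤ φ(λx) ≤ λ^p φ(x) for λ ≥ 1.

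### 2.1 Triangulations and their costs

A *triangulation* of G is a chordal supergraph on the same vertices. We use these standard facts [6, 17].

- A chordal graph has a *perfect* ordering, in which the later neighbors of each vertex v form a clique. Their number d(v) is the *load* of v. Any given clique can be placed last.
- In a perfect ordering, the ends of a path are adjacent if all its inner vertices precede both ends.
- The multiset of loads does not depend on the perfect ordering, since the loads are the roots of the chromatic polynomial.
- A triangulation is inclusion-minimal if and only if every added edge lies in at least two maximal cliques.

A *price* is a nonnegative nondecreasing function f. Put F(t) = Σ_{0≤i<t} f(i), and write Φ for F when f = φ. For chordal H let f(H) = Σ f(d(v)). Let opt_f(G) be the minimum of f(H) over triangulations of G. This equals the minimum of Σ f(d_π(v)) over orderings. Gluing two chordal graphs along a common clique Y gives a chordal graph, and

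f(H₁ ∪ H₂) = f(H₁) + f(H₂) − F(|Y|).  (1)

**Lemma 2.1.** *Let H have a perfect ordering. Obtain H′ by contracting disjoint connected sets, possibly singletons, and deleting all other vertices. Represent each set by its last vertex. Then ordering H′ by representatives is perfect. If v represents x, every later neighbor of x contains a later neighbor of v. In particular, x has load at most d(v).*

*Proof.* Let x′ be a later neighbor of x. Follow a path in x ∪ x′ from v to the representative of x′. Its first vertex later than v lies in x′ and is adjacent to v. The later neighbors of v form a clique. ∎

A vertex set *separates* two sets if it meets every path of G between them.

**Lemma 2.2.** *Let f − φ be a price, and let H attain opt_f(G).*

*(a) H is a minimal triangulation.*

*(b) If two disjoint b-element subsets of a clique of H are separated by y vertices, then bφ(b) ≤ 2y·f(2b).*

*Proof.* (a) Suppose an added edge uv lies in only one maximal clique. Order that clique last, beginning with u. After uv is removed the ordering is still perfect, and the load of u has dropped.

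(b) Place the two sets Q₁, Q₂ last. Let Y be a minimum set separating them; we may assume y = |Y| ≤ b. Let A be the union of the components of G − Y that meet Q₁, and let B be the rest of G − Y. Take y disjoint Q₁–Q₂ paths.

Contract the portions of these paths from Y to Q₂, and delete the rest of B. This gives a triangulation of G[A ∪ Y] in which Y is a clique. By Lemma 2.1, its cost is at most F(b+y) plus the old cost of A ∖ Q₁. Treat B symmetrically and glue along Y. Optimality gives F(2b) ≤ 2F(b+y). Hence

bφ(b) ≤ Σ_{i<b} (f(b+i) − f(i)) = F(2b) − 2F(b) ≤ 2y·f(2b). ∎

We combine (b) with the usual balanced separator property of treewidth:

(∗) If tw(G[U]) < t, then any 3b vertices of U include two disjoint b-element sets that are separated by at most t + |N(U)| vertices.

### 2.2 Planar instances and the face-vertex graph

Our recursion creates cliques, which we store as hyperedges. An *instance* is a hypergraph I = (V,E) whose vertex–hyperedge incidence graph is connected and planar. Its graph G joins two vertices when they share a hyperedge. Let E(L) be the set of hyperedges meeting L ⊆ V.

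Embed the incidence graph. The *face-vertex graph* R has a *point* for each vertex of V and for each face. It has an edge for each corner of a face at a vertex of V. Thus R is a connected bipartite plane multigraph whose faces correspond to the hyperedges. The word *vertex* always means an element of V. Fix one *canonical* shortest path between each pair of points.

For A ⊆ E, let ∂A be the set of edges of R with exactly one side in A. The map ∂ is linear modulo 2. Every even subgraph of R equals ∂A for exactly two sets A, which are complementary; we call them its *sides*. Let bd A be the set of vertices on ∂A, and let int A be the set of vertices all of whose hyperedges lie in A. Then

N(int A) ⊆ bd A and bd E(L) ⊆ N(L).

Let R[Y] be the subgraph formed by all edges at vertices of Y. Call Y *face-connected* if R[Y] is connected. A *minimal separator* of G is a set Y such that G − Y has two *full* components, that is, components with neighborhood Y.

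**Proposition 2.3.** *(a) Hyperedges and minimal separators are face-connected.*

*(b) Take disjoint, pairwise nonadjacent connected sets D_i, and hyperedges e_j that meet none of them. If all N(D_i) and e_j are subsets of X of size at least 3, then Σ|N(D_i)| + Σ|e_j| ≤ 6|X|.*

*Proof.* (a) The vertices of a hyperedge lie on a facial walk of R. If Y has full components D and D′, some cycle of ∂E(D) has them on different sides. Its vertices lie in Y and separate D from D′, so they are all of Y.

(b) Contract each D_i ∪ E(D_i) in the incidence graph and apply Euler's bound for bipartite planar graphs. If the sum is s and has r terms, then s ≤ 2(|X|+r) and r ≤ s/3. ∎

### 2.3 Small sides

A *vertex-cut* is a partition (A,B,S) of V with no edge between A and B. Call W ⊆ V *well-linked* if every vertex-cut satisfies

min(|A∩W|, |B∩W|) + |S∩W| ≤ 4|S|.

**Lemma 2.4.** *Given w and a hypergraph with planar incidence graph, one can in polynomial time find a well-linked set of size w or conclude that tw(G) < 2w.*

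*Proof.* The *quotient* of a vertex-cut is the cost of S divided by the weight of S plus that of the lighter side. In planar graphs with polynomially bounded weights, the minimum quotient can be approximated within a factor 4 [3, Theorem 5.1]. Apply this to the incidence graph, with weight 1 on a candidate set W, cost 1 on V, and a prohibitive cost on hyperedges. If the returned quotient is at least 1, then W is well-linked. Otherwise (W∩A) ∪ S and (W∩B) ∪ S are both smaller than W.

Now use the recursion of [16]. Given a region with fewer than w boundary vertices, pad its boundary to a set W of size w using vertices of the region. Cut, and recurse on the two sides of the region. Unless a well-linked set appears, this gives a tree decomposition with bags of size at most 2w. ∎

Until the end of Section 4, fix a well-linked set W and put

w = |W|, k = w/1000, h = k/10.

We take these to be integers. If |S| ≤ w/20, every union of components of G − S contains at most w/5 or at least 4w/5 vertices of W. Hence one *big* component contains at least 4w/5 of them.

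Call L ⊆ V *small* if |N(L)| ≤ w/20 and |L∩W| ≤ w/2. Then in fact |N[L]∩W| ≤ w/5. Call A ⊆ E *small* if |bd A| ≤ w/20 and int A is small. An even subgraph z with at most w/20 vertices has exactly one small side, denoted in(z). Two small sides together touch at most 2w/5 vertices of W. Therefore

in(z+z′) = in(z) △ in(z′), whenever all three are defined.  (2)

A vertex set is *trapped* if it lies in a small set L with |N(L)| ≤ k. A small set L with |N(L)| ≤ k is *tight* if no small superset of L has fewer neighbors.

**Lemma 2.5.** *The following can be done in polynomial time.*

*(a) Decide whether a connected set D is trapped, and if so find a small superset with fewest neighbors.*

*(b) Given a trapped well-linked set W′ of size w, find a vertex-cut (A,B,Y) with N(A) = N(B) = Y such that B is tight for W and A is tight for W′.*

*Proof.* For (a), let R′ = R − D, fix e₀ ∈ E(D), and let λ(z) indicate whether e₀ ∈ in(z). For (b), let R′ = R, and let λ(z) indicate whether the small sides of z for W and W′ differ. Both functions are additive modulo 2 in the sense of (2).

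Suppose some even subgraph of R′ with at most k vertices has λ = 1. Then a cycle γ has the fewest vertices among them. Grow a breadth-first tree of R′ from a point of γ. The fundamental cycles of the edges of γ are no longer than γ and sum to γ. Taken in order along γ, their partial sums have at most 2k vertices. So one of them has λ = 1. Trying all roots and edges therefore finds a minimizer γ.

For (a), return int in(γ). This is correct because a small superset L of D gives an even subgraph ∂E(L) of R′ with λ = 1 and at most |N(L)| vertices.

For (b), a small set that traps W′ shows that γ exists. Let Y be its vertex set, and let B and A be the interiors of its small sides for W and W′. Every C ⊇ B that is small for W contains most of W′. So λ(∂E(C)) = 1, and |N(C)| ≥ |Y|. The argument for A is symmetric. ∎

For a tight set L, let I_L be the hypergraph on N[L] with hyperedges E(L) and one new hyperedge N(L). Let G_L be its graph. The big component C of G − N(L) is full, since otherwise V ∖ N[C] would contradict tightness. Contracting C ∪ E(C) shows that I_L is an instance. It has fewer vertices than I.

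Every triangulation has a *central* maximal clique Z, one for which each component of G − Z contains at most w/2 vertices of W. Necessarily |Z| > w/20 = 50k.

**Lemma 2.6.** *If L is tight and Z is central in H, then G − L has |N(L)| disjoint paths from N(L) to Z. Contracting them in H, and deleting the other vertices outside L, gives a triangulation H_L of G_L. In particular, tw(G_L) ≤ tw(G).*

*Proof.* Otherwise a set S ⊆ V ∖ L with |S| < |N(L)| meets all such paths. Let L′ be the union of the components of G − S that meet L. Then L′ ∖ L avoids Z. The big component of G − (S ∪ N(L)) avoids L and meets Z, so it avoids L′. Thus L′ is small and N(L′) ⊆ S, contradicting tightness. ∎

### 2.4 Why small separators are not enough

A path on n vertices needs no fill-in. If two vertices near its opposite ends are eliminated last, the fill-in becomes Ω(n). Thus a separator of negligible size can ruin the subproblems it leaves. Tightness prevents this. By Lemmas 2.1 and 2.6, a tight subproblem inherits the loads of the unknown optimum.

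## 3. STRUCTURAL THEOREM

### 3.1 Definitions and statement

A *search tree* is a finite rooted tree in which each node t has a *territory* L_t ⊆ V and a *cut* S_t ⊆ L_t. The root has territory V. Every component of G[L_t ∖ S_t] must be trapped or lie in the territory of a child. Territories need not be nested or disjoint. The *f-cost* of the tree is

Σ_t [ F(|N(L_t)| + |S_t|) − F(|N(L_t)|) ].

We view node t as placing |S_t| vertices, at loads |N(L_t)|, |N(L_t)|+1, and so on.

A *q-set* is the vertex set of at most q canonical paths and hyperedges. A search tree is *q-simple* if:

- each node has at most q children;
- each cut S_t is the intersection of L_t with a q-set;
- each territory is (int A) ∖ S, where S is a q-set and ∂A is a sum of at most q canonical paths.

Let H be a minimal triangulation with central clique Z. Build its clique tree as follows. The root has D = V, Y = ∅ and bag B = Z. Node t has a child s for each component D_s of H[D_t ∖ B_t]. Put Y_s = N_H(D_s), and let B_s be a maximal clique containing Y_s and a vertex of D_s. Since H is minimal, Y_s is a minimal separator of G, and D_s is a full component of G − Y_s [10].

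Order the vertices from the leaves up. The vertices of B_t ∖ Y_t then have loads |Y_t|, …, |B_t| − 1. The *core* is the subtree reachable from the root through nodes with |Y_t| ≥ h. Let X be the union of its bags, and let C₀ = 2·4^p.

**Theorem 3.1 (Structural theorem).** *For all c ≥ 1, ε and p there are q and k₀ with the following property. If k ≥ k₀ and all cliques of H have size at most ck, then there is a q-simple search tree with Σ|S_t| ≤ 15|X| and φ-cost at most*

(1+ε) Σ_{v∈X} φ(d(v)) + 2|X|φ(k) + C₀ Σ_{e⊆X, |e|≥h} |e|φ(|e|).

### 3.2 Proof of the structural theorem

We first straighten the face-connected subsets of a set of size O(k). We then transport the regions that they bound. Finally we apply this to the core, one piece at a time.

#### 3.2.1 Straightening many sets at once

**Lemma 3.2.** *For all M and η > 0 there are q and k₀ with the following property. Let k ≥ k₀, and let U be face-connected with |U| ≤ Mk. Then one can choose:*

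- *for each point x of R[U], a canonical path κ(x) from x to a point ψ(x);*
- *for each edge a = xy of R[U], a walk Ψ(a) from ψ(x) to ψ(y);*
- *for each face-connected Y ⊆ U, a set Ŷ ⊆ V, with Ŷ = ∅ for Y = ∅;*

*so that:*

*(i) All κ(x) and Ψ(a) have length at most ηk. There are q canonical paths such that each Ψ(a) is a concatenation of some of them, and each Ŷ is the vertex set of some of them.*

*(ii) The set Ŷ is monotone in Y, and contains the vertices of Ψ(a) for every edge a of R[Y].*

*(iii) |Ŷ′ ∖ Ŷ| ≤ |Y′ ∖ Y| + ηk.*

*Proof.* Let η′ be a sufficiently small constant multiple of η. Until the last step, distances are measured in R[U].

*A skeleton.* Let P₀ be one point. For i ≥ 1, let P_i be a shortest path to P₀ ∪ … ∪ P_{i−1} from a point farthest from that union. Call its end in the union its *base*, and let ρ_i be its length. Then Σ(ρ_i − 1) ≤ 2Mk. The harmonic series diverges, so for large k there is m ≥ 1, bounded in terms of M and η, with

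ρ_{m+1} < ρ := ⌊η′k/m⌋.

Let 𝒮 = P₀ ∪ … ∪ P_m. Project each point of R[U] to a nearest point of 𝒮. Adjacent points have projections at distance at most 2ρ.

A point of P_i at distance t from its base is at distance t from the union of the earlier paths. This has two consequences.

First, suppose the projections of two adjacent points lie on no common P_i. Then both are within 4ρ of a base.

Second, the points of 𝒮 within 4ρ of a base are covered by 2m subpaths of length at most 8ρ. Indeed, for each base, one subpath suffices on the earliest P_i that comes this close. On any later path, such points are within 8ρ of that path's own base.

Let Θ₀ be the union of these subpaths. While two points of Θ₀ at distance at most 2ρ lie in different components, join them by a fresh copy of a shortest path. At most 2m paths are added. Call the result Θ, and add these paths to 𝒮 as well. The size of Θ is O(mρ).

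For each edge of R[U], join the projections of its ends along a common P_i if there is one, and by a path in Θ otherwise. Let im(Y) be the union of these routes over the edges of R[Y]. It is a connected subgraph of 𝒮.

*Counting.* The graph 𝒮 − Θ consists of O(m) paths, whose points have degree at most 2 in 𝒮. Each path meets im(Y) in at most two intervals. So, outside Θ, the set im(Y′) ∖ im(Y) consists of O(m) intervals.

Fix such an interval, of length ℓ. Consider the points of R[Y′] that project into it. None belongs to R[Y], and their projections leave no gap longer than O(ρ). Each component that they induce either is all of R[Y′] or has a projection within 2ρ of an end of the interval. From each end, take the component that reaches farthest. We obtain one or two components whose projections span total length ℓ − O(ρ).

Each P_i is a shortest path. So a component of span t contains two points at distance at least t − 2ρ, and hence at least t/2 − O(ρ) vertices. Summing over the intervals gives

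|im(Y′) ∖ im(Y)| ≤ 2|Y′ ∖ Y| + O(mρ).

*Shortest paths.* Cut 𝒮 into segments of length at most ρ. Include among the breakpoints all points of degree other than 2 and the ends of the subpaths forming Θ₀. We need only q = O(mM/η′ + m) segments. Round points and routes to breakpoints by contracting all but one edge of each segment. Then replace each segment by the canonical path of R between its ends. This defines ψ, κ and Ψ, with lengths O(mρ).

Let Ŷ be the vertex set of the replacements of all segments that meet im(Y). Properties (i) and (ii) follow. Consider the segments that meet im(Y′) but not im(Y). Apart from a total length of O(mρ), they lie inside im(Y′) ∖ im(Y). A path of length t has at most t/2 + 1 vertices. Therefore

|Ŷ′ ∖ Ŷ| ≤ |Y′ ∖ Y| + O(η′k) + q,

which gives (iii) for large k. ∎

#### 3.2.2 Transporting regions

Assume that η is below a small absolute constant. For an edge a = xy of R[U], put

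Λ(a) = in(a + κ(y) + Ψ(a) + κ(x)).

Extend Λ and Ψ linearly, modulo 2, to walks and edge sets. For A ⊆ E with bd A ⊆ U, define Ψ(A) = A △ Λ(∂A). This map is linear, and Ψ(E) = E. The paths κ cancel in pairs, so ∂Ψ(A) = Ψ(∂A). Consequently, for face-connected Y,

bd A ⊆ Y implies bd Ψ(A) ⊆ Ŷ.  (3)

**Proposition 3.3.** *Let Y ⊆ U be face-connected, and let bd A ⊆ Y.*

*(a) If |Y| ≤ h and A is small, then int Ψ(A) is trapped.*

*(b) Let |Y| ≥ h. Let Ψ′ be a second straightening of a set containing Y, with the same η, that takes Y to Ỹ. We also allow the identity, with Ỹ = Y. Then there is an O(|Y|/h)-set Γ of size O(η|Y|) with this property: every component of G − (Ŷ ∪ Ỹ ∪ Γ) in int Ψ(A) is trapped or lies in int Ψ′(A).*

*Proof.* Suppose |Y| ≤ h, and let z be a walk or an even subgraph in R[Y]. Add up the sets Λ(a) in walking order, one cycle at a time in the second case. The boundary of each partial sum lies in Y ∪ Ŷ and two paths κ. By (2), Λ(z) is small. Hence Ψ(A) is small if A is. Also |bd Ψ(A)| ≤ h + ηk ≤ k, which proves (a).

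For (b), choose a maximal set of points of R[Y] at pairwise distance more than h/2 in R[Y]. There are O(|Y|/h) of them. Let Γ be the vertex set of their paths κ and κ′. Join every point of R[Y] to a chosen point by a fixed path of length at most h/2.

These paths extend each edge a ∈ ∂A to a walk P_a between chosen points. The walks sum to ∂A. So Ψ(A) △ Ψ′(A) is the sum of the sets Λ(P_a) △ Λ′(P_a).

Each of these sets is small, by the first paragraph applied to the vertices of P_a. Its boundary is the sum of Ψ(P_a), Ψ′(P_a) and four paths κ or κ′. The boundary therefore has at most k vertices, all in Ŷ ∪ Ỹ ∪ Γ. A component in int Ψ(A) but not in int Ψ′(A) lies in the interior of one of these sets. ∎

#### 3.2.3 Assembling the search tree

Every bag B_t is face-connected. Indeed, two of its vertices either share a hyperedge contained in B_t or lie together in a second maximal clique. In the latter case they lie in Y_t, or in Y_s for a child s. Proposition 2.3(a) applies in both cases.

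*Groups.* Choose δ ≤ 1 with (1+30δ)^p ≤ 1+ε. By Proposition 2.3(b), the core has O(|X|/k) leaves. It therefore consists of O(|X|/k) single nodes, including the root, and O(|X|/k) paths of nodes with exactly one core child.

Give a node t on such a path, with core child s, the weight |B_t ∖ Y_t| + |B_t ∖ Y_s|. Along one path, the number of vertices dropped exceeds the number introduced by at most ck. So the total weight is O(c|X|). Cut the paths greedily. This partitions the core into O(c|X|/(δk)) *groups*, each a single node or a path of weight at most δk.

For a group g, let D_g and Y_g be the sets of its top node, and let B_g be the union of its bags. The set E(D_g) is the disjoint union of the following *branches*:

- E(D_s), with *attachment* Y_s, for each node s ∉ g whose parent is in g;
- {e}, with attachment e, for each remaining hyperedge of E(D_g). Such a hyperedge lies in B_g.

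A branch is *large* if its attachment has at least h vertices. By Proposition 2.3(b), a group has O(c) large branches. The other branches are small sets of hyperedges, because Z is central.

*Pieces.* The tree of groups has degree O(c). For any M′, deleting at most a 1/M′ fraction of its edges cuts it into *pieces* of O(cM′) groups each. Apply Lemma 3.2 to the union of the bags of each piece, with η ≤ δ. We choose M′, and then η, below.

*Nodes.* For each group g, use the straightening of its piece to create a node with

L_g = int Ψ(E(D_g)) ∖ Ŷ_g and S_g = B̂_g ∩ L_g.

The root has territory V. By (3), N(L_g) ⊆ Ŷ_g. By linearity, Ψ(E(D_g)) is covered by the sets Ψ(A) for the branches A, and their boundaries lie in B̂_g. So every component of G[L_g ∖ S_g] lies in int Ψ(A) ∖ Ŷ for some branch A with attachment Y.

If A is not large, the component is trapped by Proposition 3.3(a). If A leads to a group in the same piece, the node of that group serves as a child.

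Each other large branch gets a *link* child, with territory int Ψ(A) ∖ Ŷ. Its cut is the part of Ỹ ∪ Γ in that territory, where Γ comes from Proposition 3.3(b). If A leads to a new piece, use the straightening of that piece as Ψ′. The top node of the piece is then the only child of the link. If A = {e} is a branch of the second kind, use the identity. No child is needed, since int{e} ⊆ e.

This is a search tree. It is q-simple for some q depending only on c, ε and p.

*Cost.* By (iii), |N(L_g)| ≤ |Y_g| + ηk and |S_g| ≤ |B_g ∖ Y_g| + ηk. Match the first placements at g to the vertices of B_g ∖ Y_g, in order of load. At the root the loads agree. Elsewhere d(v) ≥ h, so the load matched to v is at most

d(v) + (2δ+η)k ≤ (1+30δ)d(v).

This gives the first term of the theorem.

A link with attachment Y makes at most 2|Y| placements, at loads at most 4|Y|. The hyperedge links therefore give the third term. By Proposition 2.3(b), they make at most 12|X| placements.

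Choose M′ so large that the links between pieces make at most |X|/(4c)^p placements. Then choose η so small that the unmatched placements, at most ηk per group, obey the same bound. All these placements have load at most 4ck, so they cost at most 2|X|φ(k). The total number of placements is at most 15|X|. This proves Theorem 3.1. ∎

## 4. ALGORITHM FOR STRUCTURED SEARCH TREES

A *partial triangulation* consists of a set T ⊆ V, a triangulation H_T of G[T], and a partition of V ∖ T into pairwise nonadjacent *parts*. The neighborhood of each part must be a clique of H_T.

**Theorem 4.1.** *Fix q, and suppose a q-simple search tree exists. Given a price f, one can find in polynomial time a partial triangulation whose parts are connected and tight, and for which f(H_T) is at most the f-cost of every q-simple search tree.*

### 4.1 Enlarging a part

**Lemma 4.2.** *Let D be a part, and let L ⊇ D be any vertex set. In polynomial time one can modify the partial triangulation, without increasing f(H_T), so that:*

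*(a) D becomes a set L\* with D ⊆ L\* ⊆ L and |N(L\*)| ≤ |N(L)|;*

*(b) each other part D′ becomes a subset D″ such that |N(D″)| ≤ |N(C)| whenever D″ ⊆ C ⊆ D′.*

*Proof.* Use a minimum cut to choose L\* between D and L with fewest neighbors. By Menger's theorem there are disjoint paths P_y in N[L\*] ∖ D, one from N(D) to each y ∈ N(L\*).

Each set P_y ∩ T is nonempty. It is connected in H_T, because the neighborhoods of parts are cliques. Contract it and name the result y. Delete the other vertices of T ∩ L\*. This gives a chordal graph on T′ = (T ∖ L\*) ∪ N(L\*). By Lemma 2.1 its cost has not increased. The set N(L\*) is a clique because N(D) was one.

For each other part, put D″ = D′ ∖ N[L\*]. A vertex y ∈ N[D′] ∩ T′ either lies in N(D′) or is joined to N(D′) by a final portion of P_y. Hence N[D′] ∩ T′ is a clique of the new graph. These cliques contain all the sets N(D″), and all edges of G[T′] that have an end outside T. So we again have a partial triangulation.

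The same paths, some of them trivial, join N(D″) disjointly to N(D′). Each meets N(C), which proves (b). ∎

### 4.2 A dynamic programming algorithm

There are polynomially many admissible territories and cuts. Let val(L) be the least cost of a subtree with territory L. It is the minimum of the cost of the node plus the values of its children. The minimum ranges over cuts and over lists of at most q child territories that cover the untrapped components. Lemma 2.5(a) tests this condition.

Costs are nonnegative, so Knuth's extension of Dijkstra's algorithm [11] solves the recurrence in polynomial time. It returns an optimal tree implicitly, as an acyclic choice for each territory. In particular, the tree has polynomial depth.

### 4.3 A search tree yields a partial triangulation

*Proof of Theorem 4.1.* Start with T = ∅ and assign the single part V to the root. Throughout, each part is trapped or is assigned to its own unprocessed node, whose territory contains it.

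Process the tree one depth at a time, skipping nodes with empty parts. Parts are disjoint, so at most |V| nodes are processed at each depth.

To process t, apply Lemma 4.2 to its part with L = L_t. Then add S_t ∩ L\* to T, and make N(L\*) ∪ (S_t ∩ L\*) a clique. By (1), the increase in f(H_T) is at most the cost of t. Every component of G[L\* ∖ S_t] lies in a component of G[L_t ∖ S_t]. It is therefore trapped, or can be put in the part of a child. The other parts only shrink.

At the end all parts are trapped. Split them into components. While some part D is not tight, find a small superset L with fewest neighbors by Lemma 2.5(a). Apply Lemma 4.2, and split into components again. The set L\* is tight.

It remains to bound the number of rounds. Let D′ be tight, and let D″ ⊆ D′ have the property in Lemma 4.2(b). Components of D′ also have this property. Suppose C ⊇ D″ is small and |N(C)| < |N(D″)|. Then C ∪ D′ is small. Submodularity of |N(·)| gives

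|N(C)| ≥ |N(C∩D′)| + |N(C∪D′)| − |N(D′)| ≥ |N(D″)|,

a contradiction. So tight parts stay tight, and the number of vertices in non-tight parts decreases in every round. ∎

## 5. IMPLICATIONS AND APPLICATIONS

### 5.1 Near-optimal orderings

**Parameters.** The following constants depend only on p:

C₁ = 300C₀, C₂ = 2(3·2^p + 8^p C₁), C₃ = C₁(32·10⁴C₂)^p.

Let m = ⌈2C₃/ε⌉ and K = 2^m. Let w\* be a large multiple of 10⁴, depending on ε and p. For a *shift* a ∈ {0, …, m−1} and j ≥ 1, set

w_j = 2^a K^j w\*, k_j = w_j/1000, h_j = k_j/10, u_j = 32C₂w_j, J_j = C₁φ(u_j).

Then J_j ≤ C₃φ(h_j), and we may assume h₁ ≥ 13. The analysis uses prices with surcharges. For j ≥ 0, with square brackets denoting indicators, let

φ_j(d) = φ(d) + εφ(d)·[d ≥ h₁] + Σ_{1≤i≤j} J_i·[d ≥ h_i].

Since K ≥ 2C₃, we have Σ_{i<j} J_i ≤ φ(k_j). Therefore

φ_{j−1}(x) ≤ 3φ(x) for x ≥ k_j.  (4)

Below we drop the index j from w, k, h, u and J.

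Let H attain opt_{φ_j}(G). By Lemma 2.2 and (4), H is minimal and has this property:

(†) If b ≥ u/8, then separating two disjoint b-element subsets of a clique of H takes at least b/C₂ ≥ 4w vertices.

If tw(G) < 3w_{j+1}, then (†) and (∗) bound the cliques of H by ck, where c = O_p(K). Take q and k₀ from Theorem 3.1 for this c. Choose w\* so that k₁ ≥ k₀.

**The algorithm.** Solve(I, j) assumes tw(G) < 3w_{j+1} and returns a triangulation of G.

1. If G is complete, return it. If j = 0, return a triangulation attaining opt_φ(G).
2. Apply Lemma 2.4 with w = w_j. If it concludes tw(G) < 2w, return Solve(I, j−1). Otherwise it gives W.
3. Apply Theorem 4.1 with the price φ + β, where β = 6(3+C₀)φ(k). Apply Lemma 2.4 to the restriction of I to each part L.
4. If some part yields a well-linked set W′, take (A,B,Y) from Lemma 2.5(b). Return Solve(I_A, j) ∪ Solve(I_B, j).
5. Otherwise return the union of H_T and Solve(I_L, j−1) over all parts L.

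In Step 4, W′ is well-linked in G because it is well-linked in G[L]. The treewidth assumption is preserved in Step 4 by Lemma 2.6, and in Step 5 because 2w + k ≤ 3w.

For j = 0, Lemma 2.2 and (∗) bound the cliques of an optimum by O_p(w₁). We can therefore evaluate

opt(D) = φ(|N(D)|) + min_{v∈D} Σ_{components D′ of D−v} opt(D′)

over the polynomially many connected sets D with O_p(w₁) neighbors.

Every recursive call decreases |V| or j. Every non-edge passes to at most one subinstance. So each depth of the recursion has at most n² instances that are not complete, and the running time is polynomial.

Put Π(I) = C₀ Σ_{|e|≥3} |e|φ(|e|).

**Theorem 5.1.** *The output of Solve(I, j) has φ-cost at most opt_{φ_j}(G) + Π(I). If j ≥ 1 and tw(G) ≥ 20k, the bound improves by 10kJ.*

*Proof.* We use induction over the recursion. The case j = 0 is immediate. Otherwise let H attain opt_{φ_j}(G).

*Steps 1 and 2.* The output costs at most φ_{j−1}(H) + Π(I). If tw(G) ≥ 20k, then at least 10k vertices of H have load at least h. Hence φ_{j−1}(H) ≤ φ_j(H) − 10kJ.

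*Step 4.* We have tw(G[A]) ≥ 20k. Otherwise Y and a central bag for W∩A would form a set of at most 21k vertices that leaves no big component. Symmetrically, tw(G[B]) ≥ 20k.

Form H_A and H_B by Lemma 2.6. Apply Lemma 2.1 to both, using the same perfect ordering of H. A vertex v is a representative in both only if it represents a vertex of Y in one of them. So there are at most 2k such vertices.

By (†), the later neighbors of such a vertex v include fewer than u/8 vertices of A, or fewer than u/8 vertices of B. One of its two new loads is therefore at most u/8 + k ≤ u. Hence

φ_j(H_A) + φ_j(H_B) ≤ φ_j(H) + 2kφ_j(u).

Also Π(I_A) + Π(I_B) ≤ Π(I) + 2C₀kφ(k). The two losses total at most 10kJ. Each of the two recursive calls gains 10kJ, so the improved bound holds.

*Step 5.* Define Z, X and the loads d(v) as in Section 3.1. Theorems 3.1 and 4.1 give

φ(H_T) + β|T| ≤ (1+ε) Σ_{v∈X} φ(d(v)) + (2φ(k) + 15β)|X| + C₀ Σ_{e⊆X, |e|≥h} |e|φ(|e|).  (5)

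Let L be a part, and put y_L = |N(L)|. Since tw(G[L]) < 2w, (∗) and (†) show that every clique of H has fewer than 3u/8 vertices in L. So the cliques of H_L have size at most u.

In H_L, the vertices arising from Z come last and form a clique containing N(L). Reorder them so that N(L) is last. The vertices of L ∖ X keep their loads or get smaller ones. Thus, by (4),

φ_{j−1}(H_L) ≤ Φ_{j−1}(y_L) + Σ_{v∈L∖X} φ_j(d(v)) + 3φ(u)|L∩X|,  (6)

where Φ_{j−1} is the function F for the price φ_{j−1}.

By (1) and induction, the output costs at most

φ(H_T) + Σ_L [ φ_{j−1}(H_L) + Π(I_L) − Φ(y_L) ].

Two contributions remain to be bounded.

First, consider Φ_{j−1}(y_L) − Φ(y_L) together with the term of the new hyperedge in Π(I_L). Their sum is zero if y_L ≤ 2, and at most (3+C₀)y_Lφ(k) otherwise. By Proposition 2.3(b), the total over all parts is at most β|T|.

Second, each old hyperedge passes to at most one I_L. If it does so and is also counted in (5), then it lies in X and has size at most u. By Proposition 2.3(b), this double counting adds at most 6C₀|X|φ(u) to Π(I).

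Combining these bounds with (5) and (6), and using C₀ ≥ 8, the output costs at most

Π(I) + Σ_{v∉X} φ_j(d(v)) + (1+ε) Σ_{v∈X} φ(d(v)) + 140C₀|X|φ(u).

All but h vertices of X have load at least h. Therefore

Σ_{v∈X} φ_j(d(v)) ≥ (1+ε) Σ_{v∈X} φ(d(v)) − hφ(h) + (|X| − h)J.

Since |X| > 50k and J = 300C₀φ(u),

(|X| − h)J − hφ(h) ≥ 140C₀|X|φ(u) + 10kJ.

The improved bound follows. ∎

### 5.2 From total cost to fill-in

*Proof of Theorem 1.1.* View G as an instance I whose hyperedges are its edges, so that Π(I) = 0. For each shift, run Solve(I, j) with the least j such that 3w_{j+1} > n. Let H be the cheapest result, and return a perfect ordering of H.

Let H\* attain opt_φ(G), with loads d\*(v). Over all shifts and all i, the thresholds h_i are distinct terms of a geometric sequence of ratio 2. For a fixed d, the surcharges J_i with h_i ≤ d therefore sum to at most 2C₃φ(d) over all shifts. Averaging over the m shifts in Theorem 5.1 gives

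φ(H) ≤ φ(H\*) + 2ε Σ_{v: d\*(v)≥13} φ(d\*(v)).  (7)

This gives the ratio 1+2ε for the total cost.

Now let φ(d) = d. Let U be the union of the cliques of H\* with at least 14 vertices. The sum in (7) is at most the number of edges of H\*[U]. This graph has minimum degree at least 13, so it has at least 6|U| edges. By planarity, at most 3|U| of them belong to G. The sum is therefore at most twice the minimum fill-in.

Subtracting |E(G)| from both sides of (7) gives the ratio 1+4ε for the fill-in. Replacing ε by ε/4 completes the proof. ∎

## 6. CONCLUDING REMARKS

The algorithm is not practical, since the exponent of its running time is doubly exponential in 1/ε. It would be interesting to achieve running time g(ε)·n^{O(1)}. We also do not settle whether exact minimum fill-in is NP-hard in planar graphs.

Lemmas 2.2 and 4.2 hold in all graphs. The main obstacle to extending the scheme to graphs with an excluded minor is Theorem 3.1, which describes separators by paths in the plane.

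## 7. REFERENCES

[1] I. Adler and E. Fluck. Monotonicity of the cops and robber game for bounded depth treewidth. *MFCS*, 2024.

[2] A. Agrawal, P. Klein, and R. Ravi. Cutting down on fill using nested dissection: provably good elimination orderings. In *Graph Theory and Sparse Matrix Computation*. Springer, 1993.

[3] E. Amir, R. Krauthgamer, and S. Rao. Constant factor approximation of vertex-cuts in planar graphs. *STOC*, 2003.

[4] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[5] P. Bellenbaum and R. Diestel. Two short proofs concerning tree-decompositions. *Combin. Probab. Comput.* 11, 2002.

[6] J. R. S. Blair and B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*. Springer, 1993.

[7] Y. Cao and R. B. Sandeep. Minimum fill-in: inapproximability and almost tight lower bounds. *SODA*, 2017. arXiv:1606.08141.

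[8] F. V. Fomin, G. Philip, and Y. Villanger. Minimum fill-in of sparse graphs: kernelization and approximation. *Algorithmica* 71, 2015.

[9] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10, 1973.

[10] T. Kloks, D. Kratsch, and J. Spinrad. On treewidth and minimum fill-in of asteroidal triple-free graphs. *Theoret. Comput. Sci.* 175, 1997.

[11] D. E. Knuth. A generalization of Dijkstra's algorithm. *Inform. Process. Lett.* 6, 1977.

[12] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.

[13] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16, 1979.

[14] A. Natanzon, R. Shamir, and R. Sharan. A polynomial approximation algorithm for the minimum fill-in problem. *SIAM J. Comput.* 30, 2000.

[15] N. Robertson and P. D. Seymour. Graph minors X: obstructions to tree-decomposition. *J. Combin. Theory Ser. B* 52, 1991.

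[16] N. Robertson and P. D. Seymour. Graph minors XIII: the disjoint paths problem. *J. Combin. Theory Ser. B* 63, 1995.

[17] D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.* 5, 1976.

[18] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 1993.

[19] C. Thomassen. Embeddings of graphs with no short noncontractible cycles. *J. Combin. Theory Ser. B* 48, 1990.

[20] M. Yannakakis. Computing the minimum fill-in is NP-complete. *SIAM J. Algebraic Discrete Methods* 2, 1981.
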